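\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\spn}{\operatorname{span}}

\title{The exact null-forgetting constraint\\ for parameter isolation in continual learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parameter isolation protects old tasks by confining new updates to a prescribed set. Lanzillotta et al.\ (2023) showed that, in a quadratic model of the loss near a minimum, forgetting vanishes precisely on the null space of the old Hessians. We find the corresponding necessary and sufficient condition for the true loss. For tanh and sigmoid networks of any depth, at arbitrary weights and on arbitrary finite data, a polynomial path of updates has zero forgetting if and only if it lies in one of finitely many explicit subspaces. At nondegenerate weights only the subspace of Gradient Projection Memory remains. This conclusion also holds for SiLU and the tanh form of GELU and, along full lines, for ReLU. Exact isolation therefore runs out of directions once the number of generic old examples exceeds the width, however large the Hessian null space is. For almost every transformer of a standard form, it must freeze all attention weights and feed-forward preactivations on the old data. We also prove the conjecture of Lanzillotta and Hofmann (2026) on exact flat regions of tanh, sigmoid and softplus networks. The main tool is Ax's theorem on the transcendence of exponentials.
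\end{abstract}

\section{Introduction and motivation}

A network trained on one task after another tends to lose what it learned first \citep{mccloskey}. Parameter isolation methods respond by choosing a set of permitted updates before each new task begins. Their appeal is that a guarantee about this set holds for any optimiser and any future data.

\citet{source} gave these methods a common explanation. Assume that each task ends near a minimum, with Hessian $\mathbf H_o^\star$, and that all task solutions are close to one another. Their Theorem~2 then says that forgetting is zero if and only if the updates obey the \emph{null-forgetting constraint}
\begin{equation}\label{eq:quad}
\Delta_t^\top\Big(\sum_{o<t}\mathbf H_o^\star\Big)\Delta_t=0 .
\end{equation}
The derivation discards a Taylor remainder, so the equivalence concerns a quadratic model. It leaves open which constraints protect the network itself.

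The difficult half of this question is necessity. A finite dataset imposes few equations on many weights. The effect of moving one unit might be cancelled by other units, and a higher loss on one example might be offset by a lower loss on another. Such cancellation does occur, to a Taylor order that grows with the width. We determine when it is exact. Our results are as follows.
\begin{enumerate}
\item For tanh and sigmoid networks we replace \eqref{eq:quad} by an exact equivalence, with neither of the two assumptions and no genericity hypothesis (Theorem~\ref{thm:main}).
\item At nondegenerate weights, the constraint of Gradient Projection Memory (GPM) is necessary as well as sufficient, for a larger family of smooth activations and for ReLU (Theorems~\ref{thm:gpm} and~\ref{thm:relu}). This gives the capacity of exact isolation (Corollary~\ref{cor:capacity}).
\item We obtain an exact condition for transformers (Theorem~\ref{thm:transformer}) and prove a conjecture of \citet{oceans} (Theorem~\ref{thm:ocean}).
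\end{enumerate}
After fixing notation we discuss earlier work in Section~\ref{sec:related}. Section~\ref{sec:exact} states the exact constraint, Section~\ref{sec:methods} applies it to known algorithms, and Section~\ref{sec:other} treats further architectures. All proofs are in Appendix~\ref{app}.

\subsection{Preliminaries}

\paragraph{Network.} Until Section~\ref{sec:other} the model is a multilayer perceptron with $L\ge2$ layers, widths $d_0,\dots,d_L$ and parameters $\theta=(W^1,\dots,W^L)\in\R^P$. Writing $\bar h=(h,1)$ to include biases,
\[
h^0=x,\qquad z^l=W^l\bar h^{l-1},\qquad h^l=\sigma(z^l)\quad(l<L),\qquad f(x;\theta)=z^L .
\]
We say that $\sigma$ is of \emph{tanh type} if
\begin{equation}\label{eq:type}
\sigma(z)=A(z)+B(z)\tanh Q(z)
\end{equation}
for real polynomials $A,B,Q$, where $B\ne0$ and $Q$ is odd and strictly increasing. Examples are tanh, the sigmoid ($A=B=\frac12$, $Q=\frac z2$), SiLU ($A=B=Q=\frac z2$) and the usual tanh form of GELU.

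\paragraph{Tasks and forgetting.} Task $o$ has a finite dataset $D_o$ and average loss $\mathcal L_o$, and training on it ends at $\theta_o$. The forgetting of task $o$ after task $t$ is $\mathcal E_o(t)=\mathcal L_o(\theta_t)-\mathcal L_o(\theta_o)$. Fix $t$ and put $\theta=\theta_{t-1}$. An update $\Delta=(\Delta^1,\dots,\Delta^L)$ adds
\[
F(\Delta)=\sum_{o<t}\big[\mathcal L_o(\theta+\Delta)-\mathcal L_o(\theta)\big]
\]
to the total forgetting. A set or path of updates is \emph{null-forgetting} if $F$ vanishes on it.

We list the old examples as $(x_i,y_i)$, $1\le i\le n$, with weights $w_i=1/|D_o|$ for examples of task $o$. Their preactivations and activations at $\theta$ are $z_i^l$ and $h_i^l$. Each example reads a subset of the outputs, its \emph{head}, which may be all of them. The loss is either the squared error on every head, or softmax cross-entropy on every head, with at least two classes. Let $N_i\subseteq\R^{d_L}$ be the space of output changes that leave the \emph{prediction} on $x_i$ unchanged. These are the vectors that are zero on the head (squared error) or constant on it (cross-entropy).

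\paragraph{Paths.} A \emph{path} is a real-analytic map $s\mapsto\Delta(s)$ on an open interval $I\ni0$, with $\Delta(0)=0$. For the squared error we call it \emph{admissible} if its coordinates are polynomials. For cross-entropy we only ask that they be algebraic functions of $s$. Lines, B\'ezier curves and products of linearly moving low-rank factors are admissible in both cases. The distinction is needed because, away from a minimum, the last layer can move along an ellipse of constant squared error.

\section{Related work}\label{sec:related}

\paragraph{Parameter isolation.} Progressive Networks \citep{rusu} and PackNet \citep{packnet} reserve weights for each task. Orthogonal Gradient Descent (OGD) keeps updates orthogonal to the gradients of old outputs \citep{ogd}. GPM \citep{gpm} and Adam-NSCL \citep{nscl} make the update of each layer annihilate its old inputs. That this last condition is \emph{sufficient} for exact preservation is well known \citep{nscl,icl,oceans}. Our contribution is the converse.

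\paragraph{Forgetting and the geometry of the loss.} The quadratic analysis of \citet{source} is developed in \citet{localglobal}. \citet{plate} bounds forgetting by curvature restricted to the update space. \citet{janus} give a necessary and sufficient condition at first order, where layerwise projection is stronger than needed. \citet{tropical} decompose the change of one ReLU layer exactly and characterise the subspaces that protect a unit on the inputs that activate it.

The closest work is \citet{oceans}, on convex sets of parameters with constant outputs on a dataset. They construct such sets, exact or approximate, through a \emph{frozen} network in which each activation is replaced by its tangent. They also give a complete test for layerwise invariant subspaces of that model. For tanh, sigmoid and softplus they conjecture that the true network has no further exact sets, and they prove this for one nondegenerate unit. Theorem~\ref{thm:ocean} proves the conjecture, and Theorem~\ref{thm:main} lists the exact sets for tanh and sigmoid. Like their test, our Definition~\ref{def:scheme} tracks a subspace of possible changes through the layers.

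\paragraph{Identifiability.} Complex poles are a standard means of recovering a network from its function \citep{albertini,fefferman,vlacic}, and Lemma~\ref{lem:poles} borrows that idea. Recent results on the parameter-to-function map include \citet{grohs} for tanh and \citet{konda} for transformers. \citet{simsek} describe affine families of minima created by duplicated and silent units. These results concern the function on a whole domain, or on a sufficiently rich sample. We may have a single input, and the weights vary instead. To separate their motion from that of the nonlinearities we use the theorem of \citet{ax}. Lemma~\ref{lem:chain} is a form of the structure theorem of \citet{risch}.

\section{The exact loss geometry}\label{sec:exact}

We first describe the ways in which a hidden unit can move without affecting a prediction. A \emph{block} for a vector $z\in\R^d$ is a nonzero $u\in\{0,\pm1\}^d$ such that $u_jz_j$ has the same value for all $j$ in the support of $u$. It represents a group of units whose preactivations agree up to sign. A single unit is always a block.

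\begin{definition}\label{def:scheme}
An \emph{isolation scheme} at $\theta$ is a family $U=(U_i^l)$ of subspaces $U_i^l\subseteq\R^{d_l}$ such that, for every old example $i$:
\begin{enumerate}
\item[(i)] $U_i^0=\{0\}$ and $U_i^L=N_i$;
\item[(ii)] for $0<l<L$, $U_i^l$ is spanned by a possibly empty set of blocks for $z_i^l$ with disjoint supports;
\item[(iii)] $W^l(U_i^{l-1}\times\{0\})\subseteq U_i^l$ for $1\le l\le L$.
\end{enumerate}
Its space of updates is
\[
V_U=\big\{\Delta:\ \Delta^l\bar h_i^{l-1}\in U_i^l\ \text{ and }\ \Delta^l(U_i^{l-1}\times\{0\})\subseteq U_i^l\ \text{ for all }i,l\big\}.
\]
\end{definition}

There are finitely many schemes, and each $V_U$ is a direct sum of one linear subspace per layer.

\begin{theorem}[Exact null-forgetting constraint]\label{thm:main}
Let $\sigma$ be tanh or the sigmoid, and let $\theta$ and the old data be arbitrary. For an admissible path the following are equivalent.
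\begin{enumerate}
\item[(a)] The path is null-forgetting.
\item[(b)] The prediction on every old example is constant along the path.
\item[(c)] The path lies in $V_U$ for some isolation scheme $U$.
\end{enumerate}
\end{theorem}

In particular, an algorithm that always picks its update from some $V_U$ has $\mathcal E_o(t)=0$ for all $o<t$, whatever the size of the updates. The scheme with no blocks gives the GPM subspace, together with last-layer changes that the old predictions ignore:
\[
G=\big\{\Delta:\ \Delta^l\bar h_i^{l-1}=0\ \ (l<L),\quad \Delta^L\bar h_i^{L-1}\in N_i,\quad\text{for all }i\big\}.
\]
Other schemes require a coincidence in $\theta$. The next assumption excludes such coincidences and can be checked in one forward pass. For any fixed data it holds for almost every $\theta$.

\begin{assumption}[Nondegeneracy]\label{as:nondeg}
For each old example $i$ and hidden layer $l$, the numbers $|z^l_{ij}|$, $1\le j\le d_l$, are distinct. Every hidden unit has a nonzero vector of outgoing weights, and in the last hidden layer this vector lies in no $N_i$.
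\end{assumption}

\begin{theorem}[Necessity of the GPM constraint]\label{thm:gpm}
Let $\sigma$ be of tanh type and let Assumption~\ref{as:nondeg} hold. An admissible path is null-forgetting if and only if it lies in $G$.
\end{theorem}

The two theorems translate into statements about directions and constraint sets. Write $\mathcal V=\bigcup_UV_U$ in the setting of Theorem~\ref{thm:main}, and $\mathcal V=G$ in that of Theorem~\ref{thm:gpm}.

\begin{corollary}\label{cor:sets}
In either setting:
\begin{enumerate}
\item[(a)] If $\Delta\in\mathcal V$, then $F(\eta\Delta)=0$ for all $\eta\in\R$. Otherwise $F(\eta\Delta)\ne0$ outside a discrete set of $\eta$, and in particular for all small $\eta\ne0$.
\item[(b)] A convex set containing $0$ is null-forgetting if and only if it lies in one of the subspaces that make up $\mathcal V$.
\item[(c)] For cross-entropy, every semialgebraic null-forgetting set is contained in $\mathcal V$ in a neighbourhood of $0$.
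\item[(d)] For every $R>0$ there are $c,\alpha>0$, depending also on the network and the data, such that
\[
\max_{0\le\eta\le1}|F(\eta\Delta)|\ \ge\ c\operatorname{dist}(\Delta,\mathcal V)^\alpha\qquad\text{whenever }\|\Delta\|\le R .
\]
\end{enumerate}
\end{corollary}

Two remarks explain the scope of these results. First, like \eqref{eq:quad}, the exact constraint is invariant under scaling of the update. An individual $\Delta\notin\mathcal V$ can still land on the level set $F=0$, and a method that revisits old data can follow that curved set. The theorems identify the part of it that can be reached along admissible paths.

Second, adding a fixed number of Taylor terms to \eqref{eq:quad} would not make it exact. For every $m$ there is a nondegenerate tanh network of width $m$, at a global minimum, with a direction $\Delta\notin G$ such that $F(\eta\Delta)=O(\eta^{2m})$ (Appendix~\ref{app:example}). Thus the exponent in (d) cannot be bounded independently of the width.

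\section{Consequences for parameter isolation methods}\label{sec:methods}

\subsection{Orthogonal Gradient Descent}

\begin{corollary}[Capacity]\label{cor:capacity}
Let $\sigma$ be of tanh type, with the squared error on all outputs. For almost every $(\theta,x_1,\dots,x_n)$ and for all labels, the union of all null-forgetting admissible paths is a subspace of dimension
\[
\sum_{l=1}^L d_l\,\max(d_{l-1}+1-n,\,0).
\]
It equals $\{0\}$ exactly when $n>\max(d_0,\dots,d_{L-1})$.
\end{corollary}

To compare this with \eqref{eq:quad}, take one old task whose labels are fitted exactly. The Hessian is then a positive multiple of $J^\top J$, where $J$ is the Jacobian of the old outputs. So \eqref{eq:quad} defines the OGD subspace $\ker J$, of dimension at least $P-nd_L$.

Suppose that $d_0=\dots=d_{L-1}=m$ and $d_L=1$. The quadratic constraint leaves free directions for every $n\le(L-1)m^2$. Generically, however, once $n\ge m+1$, \emph{every} nonzero direction causes strictly positive forgetting at all small step sizes. The guarantee for OGD in Corollary~1 of \citet{source} therefore cannot be made exact by shrinking the neighbourhood.

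\subsection{Gradient Projection Memory}

Theorem~\ref{thm:gpm} says that $G$, the subspace of GPM without truncation of its memory, contains every other exact linear constraint. For ReLU there are additional flat directions at short range, since an inactive unit can move until it switches on \citep{tropical,oceans}. We show that generically none of them extends to a full line.

A \emph{mask} $\pi$ assigns $0$ or $1$ to each pair of an old example and a hidden unit. Let $\mathcal L^\pi$ be the total old loss when each ReLU is replaced by multiplication with its mask entry. Let $\pi_0$ be the mask that marks the positive preactivations at $\theta$.

\begin{assumption}\label{as:relu}
$\mathcal L^\pi(\theta)\ne\mathcal L^{\pi_0}(\theta)$ for every mask $\pi\ne\pi_0$.
\end{assumption}

\begin{theorem}[ReLU networks]\label{thm:relu}
Let $\sigma$ be ReLU. Under Assumption~\ref{as:relu}, a linear subspace is null-forgetting if and only if it lies in $G$. For any labels, the assumption holds for almost every $(\theta,x_1,\dots,x_n)$ at which each old input activates at least one unit in each hidden layer.
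\end{theorem}

\subsection{Strict parameter isolation}

Network expansion is the case of Definition~\ref{def:scheme} in which every block is a single unit. In a Progressive Network, let $U_i^l$ be spanned by the units of the new column. Condition (iii) holds because these units have no connections to old units or old heads. The space $V_U$ then allows arbitrary changes to the incoming weights of the new units and the new head, lateral connections included. Larger blocks correspond to duplicated units that move together.

For tanh and sigmoid, Theorem~\ref{thm:main} thus shows that exact isolation is always a combination of three mechanisms: annihilating old activations, using units that are cut off from old predictions, and cancelling duplicates. Methods such as PackNet, which apply a different weight mask to each task at inference, change the forward pass and fall outside this setting.

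\section{Further architectures}\label{sec:other}

\subsection{Transformers}

In this subsection the loss is cross-entropy, summed or averaged over positions in the case of a sequence model. We let $f$ be the vector of logits minus the first logit of the same position, over all positions.

Call a network \emph{elementary} if, for each input, $f$ is computed from $\theta$ and real constants by a fixed finite sequence of sums, products, exponentials, and reciprocals and square roots of positive quantities. The arguments $g_1,\dots,g_N$ of the exponentials are its \emph{exponents}. Replace each operation $e^{g_j}$ by $e^{g_j+\varepsilon_j}$, and define the \emph{sensitivity} $S_j=\partial f/\partial\varepsilon_j$ at $\varepsilon=0$.

By a \emph{transformer} we mean the following elementary network. It has a finite vocabulary and context length, and learned token and position embeddings. Its blocks are residual and pre-normalised by the RMS map $\nu(v)=v/(\epsilon_0+\|v\|^2/d)^{1/2}$ on $\R^d$, with $\epsilon_0>0$. Each block is either causal multi-head softmax attention or a two-layer perceptron with a tanh-type activation. A final normalisation and an untied linear readout give logits at every position. The exponents are the values $Q(z)$ of the feed-forward units and the differences $a_{pq}-a_{p1}$, $2\le q\le p$, where $a_{pq}$ is the attention score of query $p$ and key $q$.

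\begin{theorem}[Elementary networks]\label{thm:transformer}
Suppose that, for each old input, the sensitivities at $\theta$ are linearly independent over $\Q$. Then an admissible path is null-forgetting if and only if it fixes the predictions and every exponent on every old input. For a transformer, almost every $\theta$ satisfies the hypothesis for all token sequences simultaneously.
\end{theorem}

At such $\theta$, any projection or low-rank adapter with an exact guarantee must leave every attention weight and every feed-forward preactivation unchanged on the old data. The exceptional set of parameters does not depend on those data.

\subsection{Softplus and the flat ocean conjecture}

The frozen network of \citet{oceans} replaces $\sigma$, at each unit and input, by the affine map $z\mapsto\sigma(z_0)+\sigma'(z_0)(z-z_0)$, where $z_0$ is the preactivation at $\theta$. Write $\tilde f$ for its output. An \emph{exact ocean} is a convex set of positive dimension, with $\theta$ in its relative interior, on which all $f(x_i;\cdot)$ are constant. The following is the conjecture stated in Section~2.3 of their paper.

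\begin{theorem}\label{thm:ocean}
Consider a multilayer perceptron with tanh, sigmoid or softplus activation, arbitrary $\theta$ and arbitrary inputs. If $\mathcal O$ is an exact ocean, then $\tilde f(x_i;\theta+\Delta)=f(x_i;\theta)$ for all $i$ and all $\Delta\in\spn(\mathcal O-\theta)$.
\end{theorem}

Softplus, $\sigma(z)=\log(1+e^z)$, needs its own argument because it satisfies identities across layers, such as $\sigma(\sigma(z))=\log2+\sigma(z-\log2)$.

\section{Conclusion}

We have replaced the quadratic null-forgetting constraint by an exact one. It is a finite union of explicit subspaces for tanh and sigmoid networks, and it reduces to the GPM constraint at nondegenerate weights. The quadratic analysis applies to any smooth model, whereas ours uses the form of the activation and does not cover, for instance, GELU defined by the Gaussian integral. Our results also concern exact preservation of the training loss. How many directions are gained by tolerating a given small amount of forgetting remains open.

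\appendix
\section{Proofs and further discussion}\label{app}

Appendices~\ref{app:ax} and~\ref{app:cancel} develop the tools. We then prove the results in the order in which they were stated.

\subsection{Notation and the transcendence lemmas}\label{app:ax}

Functions are real analytic on the interval $I$ unless stated otherwise. They form an integral domain, and each nonzero one has a discrete zero set. Let $\mathcal M$ be their field of fractions. We use the following case of Theorem~3 of \citet{ax}, for the derivation $d/ds$ of $\mathcal M$, whose constants are $\R$.

\medskip\noindent\textbf{Ax's theorem.} \emph{If $g_1,\dots,g_r$, with $r\ge1$, are linearly independent over $\Q$ modulo constants, then $\R(g_1,\dots,g_r,e^{g_1},\dots,e^{g_r})$ has transcendence degree at least $r+1$ over $\R$.}
\medskip

Given a list $g_1,\dots,g_M$, put $K_0=\R(s)$ and $K_m=K_{m-1}(g_m,e^{g_m})$. The list is a \emph{chain} if each index $m$ is assigned one of two types:
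\begin{itemize}
\item \emph{exponential}: $g_m$ is algebraic over $K_{m-1}$, and we set $t_m=e^{g_m}$;
\item \emph{logarithmic}: $e^{g_m}$ is algebraic over $K_{m-1}$, and we set $t_m=g_m$.
\end{itemize}
The index $m$ is \emph{new} if $g_m\notin\R+\spn_\Q(g_1,\dots,g_{m-1})$.

\begin{lemma}\label{lem:chain}
In a chain, $s$ and the $t_m$ with $m$ new are algebraically independent over $\R$. Each such $t_m$ is transcendental over $K_{m-1}$.
\end{lemma}

\begin{proof}
If $m$ is not new, both $g_m$ and $e^{g_m}$ are algebraic over $K_{m-1}$. By induction, $K_m$ is algebraic over $\R(s,\,t_k:k\le m\text{ new})$. Let $r$ be the number of new indices; the case $r=0$ is trivial. The new $g_m$ are linearly independent over $\Q$ modulo constants, so $K_M$ has transcendence degree at least $r+1$. The $r+1$ functions in the statement are therefore independent. The second claim follows from this and the description of $K_{m-1}$.
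\end{proof}

Let $\mathfrak F$ be the set of analytic functions that are algebraic over the last field of some chain with only exponential indices. Such chains can be concatenated. Hence $\mathfrak F$ is a ring that contains the algebraic functions and is closed under exponentials and under reciprocals and square roots of positive functions. Along an admissible path, every quantity computed by a tanh-type or elementary network lies in $\mathfrak F$.

The next lemma lets us vary the exponentials in an identity while holding its coefficients fixed.

\begin{lemma}[Decoupling]\label{lem:decouple}
Let $u_1,\dots,u_N\in\mathfrak F$, not all constant. There are a field $K\subseteq\mathcal M$ containing every function algebraic over $\R(s,u_1,\dots,u_N)$, a positive analytic function $Y$ transcendental over $K$, and $\lambda\in\Z^N\setminus\{0\}$, such that $e^{u_j}Y^{-\lambda_j}\in K$ for all $j$.

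Consequently, if $p$ is a polynomial with analytic coefficients in $K$ and $p(e^{u_1},\dots,e^{u_N})=0$, then
\begin{equation}\label{eq:shift}
p_s\big(e^{u_1(s)+\lambda_1\tau},\dots,e^{u_N(s)+\lambda_N\tau}\big)=0\qquad\text{for all }s\in I,\ \tau\in\R,
\end{equation}
where $p_s$ denotes $p$ with its coefficients evaluated at $s$.
\end{lemma}

\begin{proof}
Take a shortest exponential chain $g_1,\dots,g_r$ such that all $u_j$ are algebraic over $K_r$. Append $u_1,\dots,u_N$ as exponential indices. Some appended index is new. Otherwise all $u_j$ would lie in $\R+\spn_\Q(g_1,\dots,g_r)$. For $r=0$ they would be constant, and for $r\ge1$ they would be algebraic over $K_{r-1}$, against minimality.

Let $m>r$ be the last new index, and let $K$ consist of the elements of $\mathcal M$ algebraic over $K_{m-1}$. Since $K_r\subseteq K_{m-1}$, this field contains the required functions. By the choice of $m$,
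\[
u_j=q_jg_m+v_j,\qquad q_j\in\Q,\quad v_j\in\R+\spn_\Q(g_1,\dots,g_{m-1}),
\]
and some $q_j$ equals $1$. Let $D$ be a common denominator of the $q_j$, and put $\lambda_j=Dq_j$ and $Y=e^{g_m/D}$. Then $e^{u_j}Y^{-\lambda_j}=e^{v_j}\in K$, and $Y$ is transcendental over $K$ by Lemma~\ref{lem:chain}.

The Laurent polynomial $p(e^{v_1}T^{\lambda_1},\dots,e^{v_N}T^{\lambda_N})\in K[T,T^{-1}]$ vanishes at $T=Y$, so all its coefficients vanish. Evaluating at $s$ and $T=Y(s)e^\tau$ gives \eqref{eq:shift}.
\end{proof}

\subsection{Absence of cancellation}\label{app:cancel}

\begin{lemma}\label{lem:poles}
Let $N\ge1$ and let $g_1,\dots,g_N\in\mathfrak F$ be nonconstant, with $g_j\ne\pm g_k$ as functions for $j\ne k$. Let $a,b_1,\dots,b_N$ be vectors of analytic functions algebraic over $\R(s,g_1,\dots,g_N)$, with no $b_j$ identically zero. Then $\|a+\sum_jb_j\tanh g_j\|^2$ is not constant. In particular, $a+\sum_jb_j\tanh g_j$ is not constant.
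\end{lemma}

\begin{proof}
Suppose that the squared norm equals $c$. Clearing the denominators $1+e^{2g_j}$ gives a polynomial identity in the $e^{g_j}$. By Lemma~\ref{lem:decouple} there is $\lambda\in\Z^N\setminus\{0\}$ such that, for all $s\in I$ and real $\tau$,
\begin{equation}\label{eq:squares}
\sum_r\Big(a_r(s)+\sum_jb_{jr}(s)\tanh\big(g_j(s)+\lambda_j\tau\big)\Big)^2=c .
\end{equation}
Fix $s$ at which all $b_j(s)$ are nonzero and the $|g_j(s)|$ are distinct. Only a discrete set of $s$ is excluded. Identity \eqref{eq:squares} extends meromorphically to complex $\tau$. Negating $(g_j,\lambda_j,b_j)$ where necessary, assume that all $\lambda_j\ge0$.

Choose $j$ with $\lambda_j$ largest and put $\tau_0=(\mathrm i\pi/2-g_j(s))/\lambda_j$. For $k\ne j$, the number $g_k(s)+\lambda_k\tau_0$ has imaginary part in $[0,\pi/2)$ if $\lambda_k<\lambda_j$, and nonzero real part if $\lambda_k=\lambda_j$. In neither case is it a pole of $\tanh$. So the left side of \eqref{eq:squares} has a double pole at $\tau_0$ with leading coefficient $\sum_rb_{jr}(s)^2/\lambda_j^2$. This coefficient is positive because $b_j(s)$ is real and nonzero, a contradiction.
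\end{proof}

\begin{lemma}\label{lem:ce}
Suppose that a sum of cross-entropy losses, with positive rational weights and logits in $\mathfrak F$, is constant. Then every predicted distribution is constant.
\end{lemma}

\begin{proof}
In the $i$-th term, let $u_{ic}$ be the logit of class $c$ minus that of the label $y_i$. The sum is $\sum_iw_i\log\sum_ce^{u_{ic}}$. If $D$ is a common denominator of the $w_i$, then $\prod_i(\sum_ce^{u_{ic}})^{Dw_i}$ is constant.

Suppose that some $u_{ic}$ is not constant. Lemma~\ref{lem:decouple} gives $\lambda\ne0$ such that
\[
\tau\mapsto\sum_iw_i\log\sum_ce^{u_{ic}(0)+\lambda_{ic}\tau}
\]
is constant. Its second derivative at $0$ is $\sum_iw_i\operatorname{Var}_c(\lambda_{ic})$, where each variance is taken under a softmax distribution. These distributions have full support, so $\lambda_{ic}$ does not depend on $c$. But $u_{iy_i}=0$ gives $Y^{-\lambda_{iy_i}}\in K$, which forces $\lambda_{iy_i}=0$. Hence $\lambda=0$, a contradiction.
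\end{proof}

\subsection{Theorem~\ref{thm:main}}

For tanh and the sigmoid, $\sigma-\sigma(0)$ is odd. It equals $\beta\tanh(\beta z)$, with $\beta=1$ or $\beta=\frac12$. Quantities along the path carry the argument $s$, so that $W^l(s)=W^l+\Delta^l(s)$. The implication (b)$\Rightarrow$(a) is immediate.

\paragraph{(c)$\Rightarrow$(b).} Let $\Delta\in V_U$, and mark quantities at $\theta+\Delta$ with a hat. We show by induction that $\hat h_i^l-h_i^l\in U_i^l$ for $l<L$. This is clear for $l=0$. If $v=\hat h_i^{l-1}-h_i^{l-1}\in U_i^{l-1}$, then
\begin{equation}\label{eq:prop}
\hat z_i^l-z_i^l=\Delta^l\bar h_i^{l-1}+(W^l+\Delta^l)(v,0)\in U_i^l .
\end{equation}
For $l<L$, write this difference as $\sum_uc_uu$, a sum over the blocks. On the support of $u$ we have $z^l_{ij}=u_ja_u$ for a number $a_u$. By oddness,
\[
\hat h_i^l-h_i^l=\sum_u\big(\sigma(a_u+c_u)-\sigma(a_u)\big)u\in U_i^l .
\]
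For $l=L$, \eqref{eq:prop} says that the prediction is unchanged.

\paragraph{The blocks of a path.} Fix an admissible path, an example $i$ and a hidden layer $l$. Group the nonconstant functions $z^l_{ij}(s)$ into classes that are identical up to sign. Each class gives a block $u$ for $z_i^l$ and a function $g_u$ with $z^l_{ij}(s)=u_jg_u(s)$ on the support of $u$. Let $U_i^l$ be the span of these blocks, and put $U_i^0=\{0\}$ and $U_i^L=N_i$. Then $z_i^l(s)-z_i^l\in U_i^l$ for every hidden layer. Moreover, for $0\le l<L$,
\begin{equation}\label{eq:expand}
z_i^{l+1}(s)=W^{l+1}(s)\bar h_i^l+\sum_u\big(\sigma(g_u(s))-\sigma(g_u(0))\big)\,W^{l+1}(s)(u,0).
\end{equation}
The sum runs over the blocks of $(i,l)$ and is empty for $l=0$.

\paragraph{(a)$\Rightarrow$(b).} For cross-entropy this is Lemma~\ref{lem:ce}. For the squared error, stack the residuals of all examples, scaled by $\sqrt{w_i}$, into a vector $r(s)$. Its norm is constant. Apply \eqref{eq:expand} with $l=L-1$, and merge functions $g_u$ from different examples that agree up to sign. After terms with zero coefficient are discarded,
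\[
r=a+\sum_kb_k\tanh(\beta g_k),
\]
where $a$ and the $b_k\ne0$ are polynomial, and the $g_k$ are nonconstant and distinct up to sign. By Lemma~\ref{lem:poles} the sum is empty. So $r$ is a real polynomial vector of constant norm, and hence is constant.

\paragraph{(b)$\Rightarrow$(c).} Fix $i$ and $0\le l<L$, and let $\Pi$ be the orthogonal projection onto $(U_i^{l+1})^\perp$. The vector $\Pi z_i^{l+1}(s)$ is constant, by construction if $l+1<L$ and by (b) if $l+1=L$. Apply $\Pi$ to \eqref{eq:expand}. All coefficients are algebraic over $\R(s)$, so Lemma~\ref{lem:poles} shows that no block has a nonzero coefficient:
\[
\Pi W^{l+1}(s)(u,0)=0\qquad\text{for all }s\text{ and all blocks }u .
\]
At $s=0$ this is condition (iii), so $U$ is an isolation scheme. Subtracting the value at $s=0$ gives $\Delta^{l+1}(s)(u,0)\in U_i^{l+1}$. The remaining term $\Pi W^{l+1}(s)\bar h_i^l$ must then be constant, which gives $\Delta^{l+1}(s)\bar h_i^l\in U_i^{l+1}$. Thus $\Delta(s)\in V_U$ for all $s$. \qed

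\subsection{Theorem~\ref{thm:gpm}}

An update in $G$ preserves all old hidden preactivations, by induction on the layer, and therefore all old predictions. For the converse, take a null-forgetting admissible path. Let $W_j^{l+1}(s)$ be the vector of outgoing weights of unit $j$ in hidden layer $l$. Let $\Pi_i^{l+1}$ be the identity if $l+1<L$, and the orthogonal projection onto $N_i^\perp$ if $l+1=L$. Let $J_i^l$ be the set of $j$ for which $z^l_{ij}(s)$ is not constant. By \eqref{eq:type},
\begin{equation}\label{eq:expand2}
\Pi_i^{l+1}z_i^{l+1}(s)=a(s)+\sum_{j\in J_i^l}b_{ij}(s)\tanh Q(z^l_{ij}(s)),\qquad b_{ij}(s)=B(z^l_{ij}(s))\,\Pi_i^{l+1}W_j^{l+1}(s),
\end{equation}
where $a$ is polynomial in the weights and the $z^l_{ij}(s)$, $j\in J_i^l$. We check that this expression meets the hypotheses of Lemma~\ref{lem:poles} whenever $J_i^l\ne\emptyset$.
\begin{itemize}
\item Each $z^l_{ij}(s)$ is algebraic over $\R(Q(z^l_{ij}(s)))$, so the coefficients are of the required kind.
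\item Since $Q$ is odd and injective, the functions $Q(z^l_{ij}(s))$ are nonconstant and, by Assumption~\ref{as:nondeg}, have distinct absolute values at $s=0$.
\item The first factor of $b_{ij}$ is a nonzero polynomial of a nonconstant function, and the second is nonzero at $s=0$. So $b_{ij}\not\equiv0$.
\end{itemize}

We next show that the predictions are constant. For cross-entropy, use Lemma~\ref{lem:ce}. For the squared error, form the residual vector $r(s)$ as before from \eqref{eq:expand2} with $l=L-1$, merging terms whose arguments agree up to sign. A merged term contains at most one unit from each example, and different examples occupy different coordinates of $r$. Its coefficient is therefore nonzero. Lemma~\ref{lem:poles} gives $J_i^{L-1}=\emptyset$ for all $i$. Then $r$ is polynomial with constant norm, so it is constant.

The left side of \eqref{eq:expand2} is thus constant for $l=L-1$, and Lemma~\ref{lem:poles} gives $J_i^{L-1}=\emptyset$ for either loss. This makes the left side constant for $l=L-2$. Descending through the layers, we find that all hidden preactivations are constant. Hence $\Delta^l(s)\bar h_i^{l-1}=z_i^l(s)-z_i^l$, which is zero for $l<L$ and lies in $N_i$ for $l=L$. \qed

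\subsection{Corollaries~\ref{cor:sets} and~\ref{cor:capacity}}

\begin{proof}[Proof of Corollary~\ref{cor:sets}]
(a) The function $\eta\mapsto F(\eta\Delta)$ is analytic on $\R$. By the theorems it vanishes identically exactly when $\Delta\in\mathcal V$.

(b) By (a), a null-forgetting convex set containing $0$ lies in $\mathcal V$. It has interior points in its span, so finitely many proper subspaces of that span cannot cover it. The converse also follows from (a).

(c) We use Nash curve selection \citep[Proposition~8.1.13]{bcr}: if $0$ is in the closure of a semialgebraic set $S'$, there is an analytic semialgebraic map $\gamma$ on $(-1,1)$ with $\gamma(0)=0$ and $\gamma((0,1))\subseteq S'$. If the claim fails for a set $S$, apply this to $S'=S\setminus\mathcal V$. The path $\gamma$ is admissible, and $F\circ\gamma$ vanishes on $(0,1)$, hence everywhere. So $\gamma$ lies in $\mathcal V$, a contradiction.

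(d) The function $\varphi(\Delta)=\int_0^1F(\eta\Delta)^2d\eta$ is analytic on $\R^P$, and its zero set is $\mathcal V$ by (a). The inequality of \citet{loj} states that, on a compact set, the absolute value of an analytic function is at least a positive multiple of a power of the distance to its nonempty zero set. Apply it to $\varphi$ and use $\varphi(\Delta)\le\max_\eta F(\eta\Delta)^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:capacity}]
The zero set of a nonzero analytic function on a Euclidean space has measure zero. Each $z^l_{ij}\pm z^l_{ik}$ with $j\ne k$ depends on a bias, so Assumption~\ref{as:nondeg} holds almost everywhere. By Theorem~\ref{thm:gpm} the union is then $G$. Its dimension is $\sum_ld_l(d_{l-1}+1-r_{l-1})$, where $r_l$ is the rank of $(\bar h_1^l,\dots,\bar h_n^l)$.

The minors of this matrix are analytic, so it suffices to attain $r_l=\min(n,d_l+1)$ at one point for each $l<L$. This is clear for $l=0$. For $l\ge1$, choose weights so that $\xi=h_1^{l-1}(x)$, the first coordinate of layer $l-1$, is a nonconstant function of $x$, and unit $j$ of layer $l$ has preactivation $j\xi$. A relation $c_0+\sum_jc_j\sigma(j\xi)=0$ on an interval extends to all real $\xi$. As $\sigma$ is not a polynomial, its Taylor series gives $\sum_{j\ge1}c_jj^k=0$ for infinitely many $k$. Hence all $c_j$ vanish. The coordinates of $\bar h^l$ are thus linearly independent functions of $x$, and suitable inputs give the required rank.
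\end{proof}

\subsection{Theorem~\ref{thm:relu}}

Updates in $G$ preserve the predictions for any activation. Conversely, suppose that $F(s\Delta)=0$ for all $s\in\R$. The preactivations are piecewise polynomial in $s$. After finitely many points are removed, $\R$ therefore splits into open intervals on each of which the mask of positive preactivations is constant. If $\pi$ is the mask on one of them, then $\mathcal L^\pi(\theta+s\Delta)=\mathcal L^{\pi_0}(\theta)$ there. The left side is analytic on $\R$, so the equality also holds at $s=0$. Assumption~\ref{as:relu} gives $\pi=\pi_0$.

The first-layer preactivations are affine in $s$ and never change sign, so they are constant. Those of the second layer are then affine, and the argument repeats. Hence $\Delta^l\bar h_i^{l-1}=0$ for $l<L$, and the outputs are $z_i^L+s\Delta^L\bar h_i^{L-1}$. The loss of example $i$ is convex in $s$, and strictly convex unless $\Delta^L\bar h_i^{L-1}\in N_i$. Since the total is constant, $\Delta\in G$.

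For genericity, fix two masks $\pi\ne\pi_0$, where $\pi_0$ opens at least one unit per layer and example. There are finitely many such pairs. It suffices to show that $\mathcal L^\pi-\mathcal L^{\pi_0}$ is a nonzero analytic function of $(\theta,x_1,\dots,x_n)$.

Take an example $i$ on which the masks differ. If some unit is open for $i$ under $\pi_0$ only, select it. Otherwise $\pi$ opens every unit that $\pi_0$ does, and we select a unit open under $\pi$ only. Add one unit open under $\pi_0$ from every other hidden layer. The resulting route is open under exactly one of the masks. Join it to the first input coordinate and to an output in the head of $i$. Give its edges weight $1$ and set all other parameters to $0$. The $i$-th term of $\mathcal L^\pi-\mathcal L^{\pi_0}$ now varies with $x_i$, and no other term depends on $x_i$. \qed

\subsection{Theorem~\ref{thm:transformer}}

\paragraph{The equivalence.} One direction is immediate. For the other, take a null-forgetting admissible path and an old input. By Lemma~\ref{lem:ce}, $f$ is constant along the path. Suppose that the exponents $g_1,\dots,g_N$ are not all constant, and apply Lemma~\ref{lem:decouple} to them to obtain $K$, $Y$ and $\lambda$.

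Every intermediate value of the computation is algebraic over $K(Y)$. In characteristic zero, the derivation $\partial=Y\,\partial/\partial Y$ of $K(Y)$ over $K$ extends uniquely to algebraic extensions. It annihilates the real constants, the parameters and all $g_j$, since these lie in $K$. Also
\[
\partial e^{g_j}=\lambda_je^{g_j}=e^{g_j}(\partial g_j+\lambda_j).
\]
For an intermediate value $v$, put $\dot v=\sum_j\lambda_j\,\partial v/\partial\varepsilon_j$ at $\varepsilon=0$. The operation $v\mapsto\dot v$ also annihilates constants and parameters. It obeys the same rules as $\partial$ for sums, products, reciprocals and square roots, and it sends $e^{g_j}$ to $e^{g_j}(\dot g_j+\lambda_j)$. By induction along the computation, $\dot v=\partial v$. Hence $\sum_j\lambda_jS_j=\partial f=0$ along the path. At $s=0$ this contradicts the hypothesis.

\paragraph{Genericity.} There are finitely many token sequences and countably many rational vectors $\lambda$, and each $S_j$ is analytic in $\theta$. So it suffices to fix a sequence and show that $\sum_j\lambda_jS_j=0$ for all $\theta$ forces $\lambda=0$.

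Select one attention head or one feed-forward unit. Set all biases, and the output weights of all other heads and units, to zero. The sensitivities of their exponents then vanish. The output at position $p$ is $R\,\nu(e_p+Oy_p)$. Here $e_p$ is the embedding, $y_p$ is the value of the selected component, $O$ is its output matrix, and $R$ is the matrix of readout differences. The relation becomes
\[
R\,D\nu(e_p+Oy_p)\,O\,\dot y_p=0 .
\]
The matrices $R$ and $O$ are arbitrary and do not affect $\dot y_p$. The Jacobian $D\nu$ is invertible everywhere because $\epsilon_0>0$. Hence $\dot y_p=0$ for all values of the remaining parameters.

For a feed-forward unit with preactivation $z$ at position $p$, we have $\dot y_p=\lambda_pB(z)(1-\tanh^2Q(z))$. Choosing weights with $B(z)\ne0$ gives $\lambda_p=0$.

For an attention head, set the query matrix to zero, so that attention is uniform. Put $\lambda_{p1}=0$ and $\bar\lambda_p=\frac1p\sum_{q\le p}\lambda_{pq}$. With value vectors $v_q$,
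\[
\dot y_p=\frac1p\sum_{q\le p}(\lambda_{pq}-\bar\lambda_p)\,v_q .
\]
The position embeddings and the value matrix can be chosen so that any one prescribed $v_q$ is nonzero and the others vanish. So $\lambda_{pq}=\bar\lambda_p$ for every $q\le p$, and all these numbers equal $\lambda_{p1}=0$. \qed

\subsection{Theorem~\ref{thm:ocean}}

Fix one input $x$ and $\Delta\in\spn(\mathcal O-\theta)$. Then $f(x;\theta+s\Delta)$ is constant for small $s$, and hence for all $s\in I=\R$.

\paragraph{Tanh and sigmoid.} Apply Theorem~\ref{thm:main} to this one example, with the squared error on all outputs. It gives $\Delta\in V_U$ for a scheme with $U^L=\{0\}$. Since $\sigma'$ is even, $\sigma'(z^l)$ is constant on the support of each block, so $\operatorname{diag}(\sigma'(z^l))$ maps $U^l$ into itself. The induction based on \eqref{eq:prop} therefore applies to the frozen network, and its output is unchanged.

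\paragraph{Softplus.} Order the hidden units layer by layer. List their preactivations and activations along the line as $g_1,\dots,g_M$, each activation directly after its preactivation. This is a chain. A preactivation is an $\R[s]$-linear combination of $1$ and earlier activations, so we give it exponential type. An activation satisfies $e^{g_m}=1+e^{g_{m-1}}$, so we give it logarithmic type. Let $\tilde g_m$ be the corresponding quantity in the frozen network at $\theta+s\Delta$. We prove the following statement by induction on $m$:
\begin{equation}\tag{$*_m$}
p_0+\sum_{k\le m}p_kg_k=0\ \text{ with all }p_k\in\R[s]\qquad\Longrightarrow\qquad p_0+\sum_{k\le m}p_k\tilde g_k=0 .
\end{equation}
The constancy of each output coordinate is a relation of this form, so $(*_M)$ proves the theorem. The case $m=0$ is trivial. Assume $(*_{m-1})$.

\emph{Case 1: $g_m$ is a preactivation.} Its defining formula in terms of earlier activations is the same in both networks. Substituting it reduces $(*_m)$ to $(*_{m-1})$.

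\emph{Case 2: $g_m$ is an activation and $m$ is new.} By Lemma~\ref{lem:chain}, $g_m$ is transcendental over $K_{m-1}$. So $p_m=0$ in any relation, and $(*_{m-1})$ applies.

\emph{Case 3: $g_m$ is an activation and $m$ is not new.} Then
\begin{equation}\label{eq:rel}
g_m=c+\sum_{k<m}q_kg_k,\qquad c\in\R,\quad q_k\in\Q .
\end{equation}
It suffices to prove \eqref{eq:rel} for the frozen quantities, because we can then eliminate $g_m$ as in Case~1.

Let $J$ be the set of new preactivation indices below $m$. Define analytic functions $\Gamma_1,\dots,\Gamma_m$ of $u\in\R^J$ as follows.
\begin{itemize}
\item For $k\in J$, put $\Gamma_k(u)=u_k$.
\item For any other preactivation, fix a relation $g_k=c'+\sum_{j<k}q'_jg_j$ with rational $q'_j$, and put $\Gamma_k=c'+\sum_{j<k}q'_j\Gamma_j$.
\item For an activation, put $\Gamma_k=\sigma\circ\Gamma_{k-1}$.
\end{itemize}
Write $u(s)=(g_k(s))_{k\in J}$ and $\tilde u(s)=(\tilde g_k(s))_{k\in J}$. By induction on $k\le m$, the function $e^{\Gamma_k}$ is algebraic over $\R(e^{u_j}:j\in J)$, we have $g_k(s)=\Gamma_k(u(s))$, and
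\begin{equation}\label{eq:lin}
\tilde g_k(s)=\Gamma_k(u(0))+\nabla\Gamma_k(u(0))^\top\big(\tilde u(s)-u(0)\big).
\end{equation}
In the three cases, \eqref{eq:lin} follows respectively from the definition, from $(*_{m-1})$, and from the chain rule.

Put $\Psi=\Gamma_m-c-\sum_{k<m}q_k\Gamma_k$ and $\Phi=e^\Psi-1$. Then $\Phi$ is analytic on $\R^J$, is algebraic over $\R(e^{u_j}:j\in J)$, and vanishes along $u(s)$. If $\Phi\not\equiv0$, its minimal polynomial gives an identity $\sum_ra_r(e^u)\Phi^r=0$, with real polynomials $a_r$ and $a_0\ne0$. Along the line this yields $a_0\big((e^{g_k})_{k\in J}\big)=0$, which contradicts Lemma~\ref{lem:chain}.

So $\Psi\equiv0$. Its value and gradient at $u(0)$ vanish, and \eqref{eq:lin} gives $\tilde g_m=c+\sum_{k<m}q_k\tilde g_k$. \qed

\subsection{Further discussion: no fixed Taylor order suffices}\label{app:example}

Take one example and one hidden tanh layer with $m$ units, whose preactivations $a_1,\dots,a_m$ are positive and distinct. The $m-1$ linear equations
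\[
\sum_jv_j\tanh^{(k)}(a_j)=0,\qquad1\le k\le m-1,
\]
have a solution $v\ne0$. Give unit $j$ the output weight $v_j$ if $v_j\ne0$, and $1$ otherwise. Use the squared error, with the label equal to the current scalar output. Then $\theta$ is a global minimum and Assumption~\ref{as:nondeg} holds.

Let $\Delta$ add $1$ to the bias of each unit with $v_j\ne0$. Then $\Delta\notin G$, so $F(\eta\Delta)>0$ for all small $\eta\ne0$. Yet the output changes by
\[
\sum_jv_j\big(\tanh(a_j+\eta)-\tanh a_j\big)=O(\eta^m),
\]
so $F(\eta\Delta)=O(\eta^{2m})$. Applying Corollary~\ref{cor:sets}(d) to small multiples of $\Delta$ shows that $\alpha\ge2m$ for this network.

\end{document}
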